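# A SHORT PROOF OF CONDITION NUMBER BOUNDS FOR DIAGONALLY COMPENSATED TREE PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the two condition number bounds of Júdice, Patrício, Portugal, Resende and Veiga for the diagonally compensated spanning tree preconditioner with parameter $0\le\phi\le2$. For connected networks with at least four nodes, both bounds follow from one chain of scalar inequalities, with their original constants and for any spanning tree. They also hold for smaller networks, with one exception: the first bound can fail on three nodes when two arcs join the same pair. The same argument gives a bound with a smaller, optimal coefficient in place of the first one on networks with at least four nodes.

**Key words.** Interior point method, network flows, preconditioners, spanning trees, diagonal compensation, condition number.

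**1. Introduction.** At each iteration, an interior point method for the minimum cost network flow problem solves a system

$$A\Theta A^\top y=b. \tag{1.1}$$

Here $A$ is the $m\times n$ node-arc incidence matrix of a connected network with one row deleted, and the diagonal matrix $\Theta$ holds positive arc weights $\theta_{ij}$. When (1.1) is solved by conjugate gradients, the preconditioner is often built from a spanning tree $\mathcal T$. Writing $\bar{\mathcal T}$ for the set of remaining arcs, one takes

$$M=A_{\mathcal T}\Theta_{\mathcal T}A_{\mathcal T}^\top+D,\qquad D=\phi\,\mathrm{diag}(A_{\bar{\mathcal T}}\Theta_{\bar{\mathcal T}}A_{\bar{\mathcal T}}^\top). \tag{1.2}$$

For a maximum spanning tree, the case $\phi=0$ is the preconditioner of Resende and Veiga [7]. The diagonal compensation $D$ is due to Mehrotra and Wang [5].

The main theorem of Júdice et al. [4, Theorem 5.2] bounds the condition number in terms of

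$$p=\frac{\overline\lambda(D)}{\underline\lambda(\Theta_{\mathcal T})},\qquad q=\frac{\underline\lambda(D)}{\overline\lambda(\Theta_{\mathcal T})},\qquad v=(n-m)\frac{\overline\lambda(\Theta_{\bar{\mathcal T}})}{\underline\lambda(\Theta_{\mathcal T})},$$

where $\underline\lambda$ and $\overline\lambda$ are the extreme eigenvalues. It asserts that $\kappa(M^{-1}A\Theta A^\top)\le\min\{K_1,K_2\}$ for a maximum spanning tree and $0\le\phi\le2$, where

$$K_1=\frac{1+m(m-1)p}{1+m(m-1)q}\,\bigl(1+2m(m-1)v\bigr),\qquad K_2=\frac{1+m(m-1)p}{1+q/(2m)}\,(1+mv). \tag{1.3}$$

The proof in [4] verifies three separate matrix inequalities. It uses Gerschgorin's theorem, eigenvalue inequalities for sums of matrices, estimates for both ends of the spectrum of a tree matrix, and the entries of $A_{\mathcal T}^{-1}$ and $A_{\mathcal T}^{-1}A_{\bar{\mathcal T}}$. We know of no other proof for $\phi>0$.

The case $\phi=0$ is well understood. Support theory, which goes back to Vaidya, compares each discarded arc with the tree path between its ends [1, 2, 8]. Monteiro, O'Neal and Tsuchiya [6] give a bound independent of $\Theta$ for maximum spanning trees. A modified tree preconditioner is analyzed on special graphs in [3].

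Our proof needs two elementary facts, neither of them new. One is the Cauchy–Schwarz inequality along a tree path, as used in support theory. The other is $(a-b)^2\le2(a^2+b^2)$, whose matrix form is applied in [4] to the purely diagonal preconditioner. The simplification comes from using the second fact to compare $D$ with the discarded arcs *on the same vector*. The Rayleigh quotient is then bounded by a monotone function of one variable, and evaluating this function at two points gives $K_1$ and $K_2$. None of the matrix arguments above is needed beyond the Rayleigh quotient itself.

We use the following notation. The nodes are $0,1,\dots,m$, and the deleted row is that of node $0$. Every $y\in R^m$ is extended by $y_0=0$. As in [4], several arcs may join the same two nodes. Loops give zero columns and are discarded, which can only lower $v$. We assume $n>m$, since otherwise $M=A\Theta A^\top$. The set of all arcs is $\mathcal A$, and a subscript $\mathcal H\subseteq\mathcal A$ selects the corresponding submatrix. The condition number $\kappa$ is $\overline\lambda/\underline\lambda$. Multiplying $\Theta$ by a positive constant changes none of $\kappa,p,q,v$, so in Sections 2 and 3 we take $\underline\lambda(\Theta_{\mathcal T})=1$.

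Section 2 records the two facts. Section 3 proves the bounds (1.3) for $m\ge3$ and then settles $m\le2$, where the statement in [4] needs a correction. Section 4 treats the final interior point iterations, and Section 5 contains concluding remarks.

**2. The normal equations matrix.** For any set of arcs $\mathcal H$, let

$$Q_{\mathcal H}(y)=y^\top A_{\mathcal H}\Theta_{\mathcal H}A_{\mathcal H}^\top y=\sum_{(i,j)\in\mathcal H}\theta_{ij}(y_i-y_j)^2.$$

Term by term,

$$Q_{\mathcal H}(y)\le2\sum_{(i,j)\in\mathcal H}\theta_{ij}(y_i^2+y_j^2)=2\,y^\top\mathrm{diag}(A_{\mathcal H}\Theta_{\mathcal H}A_{\mathcal H}^\top)\,y. \tag{2.1}$$

PROPOSITION 2.1. *If the path in $\mathcal T$ between nodes $i$ and $j$ has $\ell$ arcs, then $(y_i-y_j)^2\le\ell\,Q_{\mathcal T}(y)$. Consequently $\|y\|^2\le\frac12m(m+1)\,Q_{\mathcal T}(y)$.*

*Proof.* The number $y_i-y_j$ is a sum of $\ell$ differences along tree arcs. Their squares add up to at most $Q_{\mathcal T}(y)$, because tree weights are at least $1$. Cauchy–Schwarz gives the first claim. For the second, take $j=0$ and sum over $i$. Among the nodes $1,\dots,m$, the $h$th closest to node $0$ is at distance at most $h$. □

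In particular, $M$ and $A\Theta A^\top$ are positive definite. The next result recovers Corollary 4.6 and Theorem 5.1 of [4]. It is not used later.

COROLLARY 2.2. *Let $\Delta=\mathrm{diag}(A\Theta A^\top)$ and $\omega=m\overline\lambda(\Theta_{\mathcal T})+v$. Then $\kappa(A\Theta A^\top)$ and $\kappa(\Delta^{-1}A\Theta A^\top)$ are at most $2m^2\omega$.*

*Proof.* The total arc weight is at most $\omega$, so $\|y\|^2/m^2\le Q_{\mathcal A}(y)\le2y^\top\Delta y\le2\omega\|y\|^2$. The two spectra therefore lie in $[1/m^2,2\omega]$ and $[1/(m^2\omega),2]$. □

**3. Condition number of the preconditioned matrix.** In this section $\mathcal T$ is any spanning tree, $M$ is given by (1.2), and $\kappa$ stands for $\kappa(M^{-1}A\Theta A^\top)$.

THEOREM 3.1. *If $m\ge3$ and $0\le\phi\le2$, then $\kappa\le\min\{K_1,K_2\}$.*

*Proof.* The arcs of $\bar{\mathcal T}$ have total weight at most $v$, so $q\le p\le\phi v$. Let $A\Theta A^\top y=\lambda My$, with $y$ scaled so that $Q_{\mathcal T}(y)=1$. Then

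$$\lambda=\frac{1+c}{1+d},\qquad\text{where } c=Q_{\bar{\mathcal T}}(y),\quad d=y^\top Dy.$$

Proposition 2.1 and (2.1) give

$$0\le c\le mv,\qquad \tfrac12\phi c\le d\le\tfrac12m(m+1)p.$$

Since $\frac12m(m+1)\le m(m-1)$ for $m\ge3$,

$$\lambda\ge\frac1{1+m(m-1)p}. \tag{3.1}$$

Since $\phi\le2$, the function $u\mapsto(1+u)/(1+\phi u/2)$ is nondecreasing for $u\ge0$. Hence, for every $k\ge m$,

$$\lambda\le\frac{1+c}{1+\phi c/2}\le\frac{1+kv}{1+\phi kv/2}\le\frac{1+kv}{1+kp/2}. \tag{3.2}$$

Dividing the upper bound by the lower bound, we get

$$\kappa\le\frac{1+m(m-1)p}{1+kp/2}\,(1+kv).$$

As $p\ge q$, the right-hand side is at most $K_1$ for $k=2m(m-1)$, and at most $K_2$ for $k=m$. □

The chain (3.2) holds for every $m\ge1$. Only (3.1) needs another look on networks with two or three nodes. We keep the notation $y,c,d$ of the last proof.

THEOREM 3.2. *Let $m\le2$ and $0\le\phi\le2$. Then $\kappa\le K_2$. Moreover, $\kappa\le K_1$ if $m=1$ or if no two arcs join the same pair of nodes. In the remaining case, $\kappa\le K_1$ can fail even for a maximum spanning tree.*

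*Proof.* If $m=1$, then $\kappa=1=K_1$, and $K_2\ge1$ because $q\le2v$.

Let $m=2$, so that $\mathcal T$ is a path. The proof of Theorem 3.1 applies whenever $d\le2p$. By Proposition 2.1 this holds if $0$ is the middle node, so let the path be $0,1,2$. If no two arcs join the same pair, the only discarded arc joins $0$ and $2$, and again $d\le py_2^2\le2p$.

For arbitrary discarded arcs we have $\|y\|^2\le8/3$, because

$$8\bigl(y_1^2+(y_2-y_1)^2\bigr)-3\|y\|^2=13y_1^2-16y_1y_2+5y_2^2\ge0.$$

Thus $d\le8p/3$, and (3.2) with $k=2$ gives

$$\kappa\le\frac{1+8p/3}{1+p}\,(1+2v)\le\frac{1+2p}{1+p/4}\,(1+2v)\le K_2.$$

Finally, take $\mathcal T=\{(0,1),(1,2)\}$, $\bar{\mathcal T}=\{(2,1)\}$, $\Theta=I$ and $\phi=2$. Then $D=2I$ and

$$A\Theta A^\top=\begin{pmatrix}3&-2\\-2&2\end{pmatrix},\qquad M=\begin{pmatrix}4&-1\\-1&3\end{pmatrix}.$$

Since $\det(A\Theta A^\top-\lambda M)=(\lambda-1)(11\lambda-2)$, we have $\kappa=11/2$. But $p=q=2$ and $v=1$, so $K_1=5$. □

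The step of [4] that fails in this example is the estimate $\underline\lambda(A_{\mathcal T}\Theta_{\mathcal T}A_{\mathcal T}^\top)\ge\underline\lambda(\Theta_{\mathcal T})/(m(m-1))$. The next bound can replace $K_1$ for every $m$, and it is smaller than $K_1$ when $m\ge3$.

COROLLARY 3.3. *For all $m\ge1$ and $0\le\phi\le2$,*

$$\kappa\le1+(4m-3)v.$$

*For $m\ge2$ and $\phi=2$, the coefficient $4m-3$ cannot be lowered.*

*Proof.* Put $k=4m-3\ge m$. For $i\ne j$, expand $y_i+y_j$ into differences along the two tree paths from node $0$. At most $m-1$ of the $m$ tree arcs occur twice, so Cauchy–Schwarz gives $(y_i+y_j)^2\le4(m-1)+1=k$. Therefore

$$d=\frac\phi2\sum_{(i,j)\in\bar{\mathcal T}}\theta_{ij}\bigl((y_i-y_j)^2+(y_i+y_j)^2\bigr)\le c+\frac{\phi kv}2,$$

and $\lambda\ge1/(1+\phi kv/2)$. The middle bound in (3.2) now gives $\kappa\le1+kv$.

For the last claim, let $\mathcal T$ be the path $0,1,\dots,m$ with unit weights, and add the arc $(m,m-1)$ with weight $v\le1$. For $\phi=2$ and any $y\ne0$,

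$$\frac{y^\top My}{Q_{\mathcal A}(y)}=1+\frac{v\,(y_{m-1}+y_m)^2}{Q_{\mathcal A}(y)}.$$

This quotient equals $1$ when $y_{m-1}+y_m=0$. It equals $1+vk^2/(k+v)$ at $y=(2,4,\dots,2m-2,2m-1)$. Hence $(\kappa-1)/v\ge k^2/(k+v)$, which tends to $k$ as $v\to0$. □

**4. The final iterations.** In the primal-dual method, $1/\theta_{ij}=z_{ij}/x_{ij}+w_{ij}/s_{ij}$, where $x$ is the flow, $s$ is the primal slack, and $w,z$ are the dual slacks. Let $\mathcal B,\mathcal L,\mathcal U$ be the optimal partition of the arcs, and let $\mu$ be the central path parameter. Following [4], we assume that there are constants $0<\gamma<1$ and $0<\tau\le1$ such that

$$
\begin{aligned}
&x_{ij},s_{ij}\in[\tau,1/\tau],\quad w_{ij},z_{ij}\in[\gamma\tau\mu,\mu/\tau]&&\text{on }\mathcal B,\\
&s_{ij},z_{ij}\in[\tau,1/\tau],\quad x_{ij},w_{ij}\in[\gamma\tau\mu,\mu/\tau]&&\text{on }\mathcal L,\\
&x_{ij},w_{ij}\in[\tau,1/\tau],\quad s_{ij},z_{ij}\in[\gamma\tau\mu,\mu/\tau]&&\text{on }\mathcal U.
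\end{aligned}\tag{4.1}
$$

Put $\eta=2\gamma\mu^2/(1+\gamma\mu^2)$.

COROLLARY 4.1. *Let $\mathcal T$ be a maximum spanning tree, let $0\le\phi\le2$, and let (4.1) hold with $\eta<\gamma\tau^4$. If $\mathcal B$ is a forest or contains a spanning tree, then*

$$\kappa(M^{-1}A\Theta A^\top)\le1+\frac{(4m-3)(n-m)}{\gamma\tau^4}.$$

*If $\mathcal B$ is a spanning tree, the second term may be multiplied by $\eta$.*

*Proof.* By (4.1), the weights on $\mathcal B$ lie in $J=[\tau^2/(2\mu),\,1/(2\gamma\tau^2\mu)]$, and the other weights lie in $\eta J$. The endpoints of $J$ have ratio $1/(\gamma\tau^4)$, so $\eta J$ lies entirely below $J$. A maximum spanning tree therefore contains $\mathcal B$ if $\mathcal B$ is a forest, and is contained in $\mathcal B$ if $\mathcal B$ contains a spanning tree. In either case $v\le(n-m)/(\gamma\tau^4)$. If $\mathcal T=\mathcal B$, then $v\le\eta(n-m)/(\gamma\tau^4)$. Apply Corollary 3.3. □

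For $m\ge3$ we have $4m-3\le m^2$, so this gives the bounds of [4, Corollary 5.3] without their quadratic term. The hypothesis on $\mathcal B$ is not stated there, but it is used in the proof, which takes $\mathcal T$ and $\mathcal B$ to be nested.

For $\phi>0$ the hypothesis cannot be omitted. Take arcs $(0,1),(1,0)$ of cost $1$ and arcs $(1,2),(2,1)$ of cost $0$, with unit capacities and zero supplies. The central path satisfies (4.1) for small $\mu$. The first two arcs have weights of order $\mu$, and the last two have weight $1/(8\mu)$. The quotient $Q_{\mathcal A}(y)/y^\top My$ is then $O(\mu^2)$ at $y=(1,1)$ and equals $2/(1+\phi)$ at $y=(0,1)$, so the condition number is unbounded as $\mu\to0$.

**5. Concluding remarks.** For $m\ge3$, the whole proof of Theorem 5.2 of [4] consists of (2.1), Proposition 2.1 and the estimates (3.1) and (3.2). It does not use the maximality of the tree. It also explains the restriction $\phi\le2$, which is exactly the range in which the function in (3.2) is nondecreasing. Theorem 3.2 covers the rest of the original statement, except for the bound $K_1$ on three-node networks with multiple arcs. That bound is false in general, and Corollary 3.3 replaces it with $1+5v$.
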